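\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Counting the jumps of simulated annealing]{The improved variant of
simulated annealing needs exponentially more jumps on the random energy model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi's variant $X^{M_2}$ of simulated annealing tolerates faster cooling than the
classical chain $X^{M_1}$. We ask which of the two needs fewer jumps when each is
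given its own best cooling schedule, and we answer this for the random energy
model on $\{0,1\}^n$. Consider an energy level that blind sampling reaches in
$S=e^{a^2n/2}$ trials. To finish below this level, optimally cooled $X^{M_1}$
needs $S^{3/2+o(1)}$ jumps, while optimally cooled $X^{M_2}$ needs $S^{2+o(1)}$.
Both need time $S^{2+o(1)}$. For the global minimum the jump counts are
$2^{3n/2+o(n)}$ and $4^{n+o(n)}$. We also find the exponent for each geometric
interpolation of the two generators. The lower bounds hold for all monotone
schedules, and logarithmic cooling attains them.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $U$ be a function to be minimized on a finite set, and let $Q$ be a reversible
proposal generator. Classical simulated annealing $X^{M_1}$ slows down the uphill
moves of $Q$. The variant $X^{M_2}$ of \citet{Choi} speeds up the downhill moves
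instead. It converges under logarithmic cooling governed by a hill-climbing
constant $c_{M_2}$, which is strictly below the classical constant $c_{M_1}$
whenever the values of $U$ are distinct.

This gain is measured in the time of the chain. A simulation pays for jumps, and
Section 6 of \citet{Choi} leaves their analysis open. Comparing the two chains
under one schedule does not settle the matter, because the purpose of $X^{M_2}$ is
to allow a shorter schedule. We therefore ask: \emph{on a typical large landscape,
with each chain cooled in the way that suits it best, which one needs fewer
jumps?} As the typical landscape we take the random energy model (REM) of
\citet{Derrida}, in which the energies on the hypercube are independent Gaussians.
We obtain the following results, where $S$ is the number of blind trials needed to
reach the target energy.

\begin{enumerate}
\item \textbf{Lower bounds for every cooling schedule.} The chain $X^{M_1}$ needs
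$S^{3/2-o(1)}$ jumps, the chain $X^{M_2}$ needs $S^{2-o(1)}$ jumps, and both need
time $S^{2-o(1)}$ (Theorem \ref{thm:lower}). The speed of cooling and the final
temperature are unrestricted.

\item \textbf{Optimality of logarithmic cooling.} A logarithmic schedule attains
all of these exponents (Theorem \ref{thm:upper}). Hence $X^{M_2}$ is exponentially
more expensive in jumps than $X^{M_1}$, also for finding the global minimum
(Corollary \ref{cor:ground}).

\item \textbf{The generators in between.} For the rates
$M_1^{1-\theta}M_2^{\theta}$ the optimal jump exponent is
$\frac32+2(\theta-\frac12)_+^2$. It is constant up to the square-root rule
$\theta=\frac12$ and increases afterwards.
\end{enumerate}

For a fixed landscape and a long horizon, the admissible schedules and the optimal
convergence rate of classical annealing were found by \citet{Hajek} and
\citet{Catoni}. Here the landscape grows with the horizon. The closest work
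concerns Metropolis dynamics on the REM at a \emph{fixed} inverse temperature
$\beta$. \citet{FIKP} found the exponential order of the spectral gap, and
\citet{CW} and \citet{Gayrard} proved aging. \citet{MP} showed that at high
temperature the chain equilibrates from a uniform start within time
$e^{\beta^2n+o(n)}$, and conjectured that this is sharp. Their theorem already
gives our upper bound on the \emph{time} of $X^{M_1}$. We know of no earlier sharp
lower bound on the REM over all schedules, and of no earlier computation of the
optimal jump exponents.

Several ideas are borrowed. The upper bound uses a weak Poincar\'e inequality, in
the spirit of \citet{MP} and \citet{HMRW}. The rerouting of paths around high
states follows \citet[Lemma 3.2]{CW}. The lower bound starts from the standard
energy identity for a parabolic equation, and exploits that most conductances
increase under cooling after a small rescaling. Monotone conductances have been
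used for other purposes by \citet{ABGK} and \citet{DHZ}.

Section \ref{sec:prelim} defines the chains and collects facts about the REM. The
results are stated in Section \ref{sec:main} and proved in Section
\ref{sec:proof}. Section \ref{sec:epi} discusses computational cost, and Section
\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{The chains $X^{M_1}$, $X^{M_2}$ and their interpolation}

Let $\X=\{0,1\}^n$, with uniform distribution $\pi$ and Hamming balls $B(x,r)$.
The proposal has $Q(x,y)=1/n$ for neighbours $x,y$. The energies $U(x)$ are
independent $N(0,n)$ variables, and $U_{min}$ is the set of minimizers. We write
$x'$ for $x$ with its first coordinate flipped.

A \emph{schedule} consists of a horizon $t>0$ and a non-decreasing inverse
temperature $\beta=1/T:[0,t]\to[0,\infty)$. It may depend on $n$ and on all other
parameters, but not on $U$ or on the trajectory.

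\begin{definition}[The annealing chain with parameter $\theta$]
For $\theta\in[0,1]$, the height of the edge $\{x,y\}$ is
\[
W(x,y):=\theta\,\big(U(x)\wedge U(y)\big)+(1-\theta)\big(U(x)\vee U(y)\big).
\]
The chain $X$ starts from $\pi$. At time $s$ it jumps from $x$ to a neighbour $y$
at rate $L_{\beta(s)}(x,y)$, where
\[
L_\beta(x,y):=\tfrac1n\,e^{-\beta(W(x,y)-U(x))}.
\]
We write $N_s$ for its number of jumps up to time $s$.
\end{definition}

The cases $\theta=0$ and $\theta=1$ are $X^{M_1}$ and $X^{M_2}$. All of these
chains are locally balanced in the sense of \citet{Zanella} and \citet{LVZ}, and
$\theta=\frac12$ corresponds to the square-root balancing function. Every downhill
rate is at least $1/n$, and every uphill rate is at most $1/n$.

We use $P^U,E^U$ for the chain in a given landscape, and $\mP,\mE$ when $U$ is
averaged as well. By symmetry, the $\mP$-probabilities in our theorems are the
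same for any fixed starting state. The abbreviation w.h.p.\ means with probability
tending to $1$ as $n\to\infty$. The positive constants $c,C$ may change from line
to line, but do not depend on $n$ or on the schedule. We always take $n$ large.

Put $w_\beta:=e^{-\beta U}$, $Z_\beta:=\sum_xw_\beta(x)$ and
$\mu_\beta:=w_\beta/Z_\beta$. The generator $L_\beta$ is reversible for
$\mu_\beta$. Its unnormalized quadratic form is
\[
\E_\beta(f):=-\sum_xw_\beta(x)f(x)L_\beta f(x)
=\frac1n\sum_{\{x,y\}}e^{-\beta W(x,y)}(f(x)-f(y))^2,
\]
where the last sum is over edges. With $\Psi(f):=\sum_x(f(x)-\pi(f))^2$, the
spectrum of the hypercube gives
\begin{equation}\label{eq:cube}
2\Psi(f)\le\sum_{\{x,y\}}(f(x)-f(y))^2\le 2n\Psi(f).
\end{equation}

Let $q_\beta(x):=\sum_{y\ne x}L_\beta(x,y)$ and
$\Theta_s:=\int_0^sq_{\beta(r)}(X_r)\,dr$, so that $N-\Theta$ is a martingale.
Stopping it at jump number $\lfloor J'\rfloor+1$, or when $\Theta$ first exceeds
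$J$, we get for all $J,J'>0$
\begin{equation}\label{eq:comp}
P^U(N_t\le J',\ \Theta_t>J)\le\frac{J'+1}{J},\qquad
P^U(\Theta_t\le J,\ N_t>J')\le\frac{J}{J'}.
\end{equation}
Finally, suppose that $\beta$ is $C^1$ and that $u_s$ solves a backward equation
$\dot u_s=-L_{\beta(s)}u_s+k_su_s$. Since $\mu_\beta L_\beta=0$,
\begin{equation}\label{eq:mean}
\frac{d}{ds}\mu_{\beta(s)}(u_s)
=\mu_{\beta(s)}(k_su_s)-\dot\beta(s)\Cov_{\mu_{\beta(s)}}(U,u_s).
\end{equation}

\subsection{Review of the random energy model}

Set $\beta_c:=\sqrt{2\log2}$ and
$\phi(\beta):=\frac12\beta^2-\frac12(\beta-\beta_c)_+^2$.

\begin{lemma}[Equilibrium properties]\label{lem:static}\leavevmode
\begin{enumerate}
\item $n^{-1}\log(2^{-n}Z_\beta)\to\phi(\beta)$ in probability, uniformly on
compact subsets of $[0,\infty)$.
\item For fixed $\beta,\epsilon>0$, w.h.p.\
$\mu_\beta\big(|U/n+(\beta\wedge\beta_c)|>\epsilon\big)\le e^{-cn}$.
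\item For fixed $\beta>\beta_c$, $\liminf_n\mE\,\mu_\beta(U_{min})>0$.
\end{enumerate}
\end{lemma}

Item (1) is the classical formula for the free energy, with uniformity by
monotonicity and convexity. Item (3) follows from the Poisson--Dirichlet limit of
the Gibbs weights. See \citet[Chapter 9]{Bovier} for both. Item (2) follows from
(1) by Chernoff's bound, since $\phi'(\beta)=\beta\wedge\beta_c$. We also use that
the law of $U$ under $\mu_\beta$ decreases stochastically with $\beta$.

Next we describe the geometry. Put
\[
h:=n^{3/4},\qquad G:=\{x:U(x)\le h\}.
\]
A \emph{well} is a connected component of the graph on $\X$ formed by the edges
with $W<-h$. Singletons count as wells. A set is \emph{$r$-connected} if it is
connected when states at distance at most $r$ are joined.

\begin{lemma}[Atypical states are sparse]\label{lem:geo}
Fix $\zeta>0$ and $r\ge1$. The following hold w.h.p.
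\begin{enumerate}
\item $\max|U|\le2n$ and $\pi(G^c)\le e^{-\sqrt n/3}$.
\item Every state has at least $n/2$ neighbours in $G$. Every connected component
of $G^c$ has at most $n$ states. Every well has at most $n^2$ states.
\item For every function $f$,
\[
\min_{m\in\mathbb R}\sum_{x\in G}(f(x)-m)^2
\le n^C\sum_{\{x,y\}\subseteq G}(f(x)-f(y))^2 .
\]
\item Every $r$-connected subset of $\{|U|>\zeta n\}$ has at most
$K(\zeta):=\lceil2/\zeta^2\rceil$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mP(|U(x)|>z)\le e^{-z^2/2n}$. This gives (1), by a union bound and
Markov's inequality. There are at most $2^n(e(n+1)^r)^j$ sets of size $j$ that are
$r$-connected. A union bound over them gives (4), and also shows that w.h.p.
\begin{equation}\label{eq:sparse}
\text{every $10$-connected subset of $\{|U|>h\}$ has fewer than $n/10$ states.}
\end{equation}
The first two claims of (2) follow at once. Every edge with $W<-h$ has its lower
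endpoint in $\{U<-h\}$, and the lower endpoints in one well form a $2$-connected
set. This gives the third claim.

For (3), let $p(x)=x$ for $x\in G$, and let $p(x)$ be a neighbour of $x$ in $G$
otherwise. If $x,y$ are neighbours, then $p(x),p(y)$ differ in at most three
coordinates. Suppose that they are distinct. For each coordinate $i$ on which they
agree, join them by flipping $i$, correcting the differences, and flipping $i$
back. These paths have length at most $5$, and there are at least $n-3$ of them.
Their interiors are disjoint and lie in $B(p(x),4)$, so by \eqref{eq:sparse} one
of the paths lies in $G$. Now apply \eqref{eq:cube} to $f\circ p$ and use the
Cauchy--Schwarz inequality along the chosen paths. Each edge is used at most $n^C$
times.
\end{proof}

\section{Main results}\label{sec:main}

Fix $\theta\in[0,1]$ and $0<a<\beta_c$, and define
\[
A:=\{x:U(x)\le-an\},\qquad S:=e^{a^2n/2},\qquad
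\rho:=\tfrac32+2\big(\theta-\tfrac12\big)_+^2 .
\]
A given state lies in $A$ with probability $S^{-1+o(1)}$, and this probability is
at most $S^{-1}$. Note that $\rho=3/2$ for $X^{M_1}$ and $\rho=2$ for $X^{M_2}$.

\begin{theorem}[Lower bounds under arbitrary cooling]\label{thm:lower}
Let $\epsilon>0$. As $n\to\infty$,
\begin{enumerate}
\item $\mP(X_t\in A,\ N_t\le S^{\rho-\epsilon})\to0$, uniformly over all
schedules;
\item $\mP(X_t\in A)\to0$, uniformly over all schedules with
$t\le S^{2-\epsilon}$.
\end{enumerate}
\end{theorem}

The horizon in item (1) is unlimited, so waiting is free. The next result shows
that both exponents are attained together.

\begin{theorem}[Logarithmic cooling is optimal]\label{thm:upper}
Let $\epsilon>0$. There are a constant $b>a$ and a horizon $t\le S^{2+\epsilon}$
such that, under the cooling schedule
\begin{equation}\label{eq:log}
T(s)=\frac{bn}{\log(1+e^{-\sqrt n}s)},
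\end{equation}
we have $\mP(X_t\in A,\ N_t\le S^{\rho+\epsilon})\to1$.
\end{theorem}

\begin{corollary}[Jumps needed for the global minimum]\label{cor:ground}
Let $\epsilon>0$. Uniformly over all schedules,
\[
\mP\big(X_t\in U_{min},\ N_t\le2^{(\rho-\epsilon)n}\big)\to0 .
\]
For a suitable schedule of the form \eqref{eq:log},
\[
\liminf_{n\to\infty}\mP\big(X_t\in U_{min},\ N_t\le2^{(\rho+\epsilon)n}\big)>0 .
\]
Thus the threshold is $2^{3n/2}$ jumps for $X^{M_1}$ and $4^n$ jumps for
$X^{M_2}$.
\end{corollary}

\begin{rk}[A heuristic for the exponents]
At inverse temperatures below $a$, the states of $A$ are outweighed by the more
numerous shallower ones. So the chain has to examine about $S$ states at inverse
temperature at least $a$. Each costs on average $\mE e^{-aU}=S$ units of time and
$\mE e^{-aW}=S^{\rho-1+o(1)}$ jumps. For $X^{M_2}$ most jumps are spent leaving
and re-entering single states of energy near $-an$. The chain $X^{M_1}$ sits still
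in such a state. Most of its jumps are spent in pairs of adjacent states, both of
energy near $-an/2$.
\end{rk}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We follow the probability of success backward in time, as a function of the
current state. We first deduce the theorem from two lemmas, and prove them
afterwards. The first says that at very low temperature $A$ attracts few states.

\begin{lemma}[The cold phase]\label{lem:cold}
For every $\delta>0$ there are a constant $\beta_*>\beta_c$ and an event $\Omega$,
depending only on $U$ and holding w.h.p., with the following property. Suppose
that a schedule has $\beta\ge\beta_*$ on $[s,t]$, and put
\[
v(x):=P^U(X_t\in A,\ N_t-N_s\le16^n\mid X_s=x).
\]
Then $\mE[1_\Omega\,v(x)]\le S^{-1}e^{\delta n}$ for every $x$.
\end{lemma}

The second carries this information back through all higher temperatures.

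\begin{lemma}[Energy estimate]\label{lem:energy}
Fix $0<b_1<\beta_*$, and let $U$ satisfy items (1)--(3) of Lemma \ref{lem:geo}.
Let $\beta$ be a $C^1$ schedule with $\beta(0)=0$, $\beta(s_1)=b_1$ and
$\beta(s_2)=\beta_*$. Let $D\subseteq G$, $\kappa\in[0,1]$ and $v:\X\to[0,1]$.
Write $\hat v(x)$ for the maximum of $v$ over the well of $x$. For $s\le s_2$ put
\[
k_s:=\frac{\kappa\,1_{\{s\ge s_1\}}1_D}{w_{\beta(s)}},\qquad
u_s(x):=E^U\Big[e^{-\int_s^{s_2}k_r(X_r)\,dr}\,\hat v(X_{s_2})\,\Big|\,X_s=x\Big].
\]
Then, with $C$ depending only on $\beta_*$,
\[
\max_{0\le s\le s_2}\Psi(u_s)+\kappa\sum_{x\in D}u_{s_1}(x)^2
\le e^{Ch}\sum_xv(x).
\]
\end{lemma}

\subsubsection{Deduction of the theorem}

We treat jumps and time together, through a cost rate $\gamma_\beta$. For item (1)
let $\gamma_\beta=q_\beta$ and $\vartheta=\theta\vee\frac12$. For item (2) let
$\gamma_\beta=1$ and $\vartheta=1$. Put $\sigma^2:=\vartheta^2+(1-\vartheta)^2$, so
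that $1+\sigma^2$ equals $\rho$ and $2$ respectively. For $0<\epsilon<1$ and
$J:=S^{1+\sigma^2-\epsilon}$, we shall show that the event
\[
H:=\Big\{X_t\in A,\quad N_t\le16^n,\quad
\int_0^t\gamma_{\beta(s)}(X_s)\,ds\le J\Big\}
\]
satisfies $\mP(H)\to0$ uniformly over schedules.

This is enough. Since $S^2\le4^n$, item (1) with $2\epsilon$ in place of
$\epsilon$ follows from \eqref{eq:comp}. For item (2), uphill jumps occur at total
rate at most $1$, and fewer than $2^n$ downhill jumps can occur in a row. Hence
$\mE N_t\le2^n(1+t)$, and $\mP(N_t>16^n)\to0$ when $t\le4^n$.

Choose $0<b_1<b_2<a$ with $a^2-b_1^2\le\epsilon a^2/2$. Let
$\delta:=(a^2-b_2^2)/8$, and take $\beta_*$ from Lemma \ref{lem:cold}. For fixed
$n$ and $U$, bounded almost everywhere convergence of schedules implies
convergence of the path laws in total variation. We may therefore assume that
$\beta$ is $C^1$, with $\beta(0)=0$ and $\beta(t)\ge\beta_*$. Choose $s_1<s_2$
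with $\beta(s_1)=b_1$ and $\beta(s_2)=\beta_*$.

\emph{Step 1: the budget as a killing rate.} Let
\[
D:=\{x:\ U(x)\le-\vartheta b_1n,\ \ U(x')\le-(1-\vartheta)b_1n\},\qquad
\kappa:=1\wedge\frac{e^{\sigma^2b_1^2n}}{nJ}.
\]
The number of states of $D$ with first coordinate $0$ is binomial, and its mean
$2^ne^{-\sigma^2b_1^2n/2-o(n)}$ tends to infinity. So w.h.p.\
$|D|\ge2^ne^{-\sigma^2b_1^2n/2-o(n)}$. Since $\sigma^2\le1$, the choice of $b_1$
gives $\sigma^2b_1^2-(1+\sigma^2-\epsilon)a^2\ge-b_1^2$. Whichever term attains
the minimum in $\kappa$, it follows that
\begin{equation}\label{eq:kD}
\kappa|D|\ge2^ne^{-b_1^2n/2-o(n)}.
\end{equation}

For $x\in D$ and $\beta\ge b_1$ we have
$w_\beta(x)\gamma_\beta(x)\ge e^{\sigma^2b_1^2n}/n$. For item (2) this is
immediate. For item (1) it holds because
$w_\beta(x)q_\beta(x)\ge e^{-\beta W(x,x')}/n$ and $W(x,x')\le-\sigma^2b_1n$.

Take $v$ from Lemma \ref{lem:cold} with $s=s_2$, and define $k_s$ and $u_s$ as in
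Lemma \ref{lem:energy}. We have just shown that $k_s\le\gamma_{\beta(s)}/J$. Thus
$\int_0^{s_2}k_s(X_s)\,ds\le1$ on $H$, and the Markov property at $s_2$ yields
\begin{equation}\label{eq:H}
P^U(H)\le e\,\pi(u_0).
\end{equation}

\emph{Step 2: the mean of $u_{s_1}$ is small.} By Lemma \ref{lem:cold} and
Markov's inequality, $\sum_xv(x)\le2^nS^{-1}e^{2\delta n}$ outside an event of
probability at most $\mP(\Omega^c)+e^{-\delta n}$. Lemma \ref{lem:energy} then
gives, w.h.p.,
\begin{equation}\label{eq:V}
\max_{s\le s_2}\Psi(u_s)+\kappa\sum_Du_{s_1}^2
\le V:=2^nS^{-1}e^{3\delta n}=2^ne^{-b_2^2n/2-\delta n}.
\end{equation}
Sum the inequality
$\pi(u_{s_1})^2\le2u_{s_1}(x)^2+2(u_{s_1}(x)-\pi(u_{s_1}))^2$ over $x\in D$. With
\eqref{eq:kD} we obtain
\begin{equation}\label{eq:small}
\pi(u_{s_1})^2\le\frac{2V}{\kappa|D|}\le e^{-\delta n}.
\end{equation}

\emph{Step 3: the hot phase does not help.} Let $s\le s_1$ and
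$\beta=\beta(s)\le b_1$. We split the state space at the level $-b_2n$. Since
$0\le u_s\le1$,
\begin{equation}\label{eq:flat}
\mu_\beta\big((u_s-\pi(u_s))^2\big)
\le\mu_{b_1}(U<-b_2n)+\frac{e^{\beta b_2n}V}{Z_\beta}\le e^{-cn}.
\end{equation}
Here we used Lemma \ref{lem:static} and $\beta b_2-\beta^2/2\le b_2^2/2$.
Together, \eqref{eq:small} and \eqref{eq:flat} give
$\mu_{b_1}(u_{s_1})\le e^{-cn}$. There is no killing before $s_1$, so
\eqref{eq:mean}, \eqref{eq:flat} and $|U|\le2n$ give
\[
\pi(u_0)=\mu_0(u_0)\le\mu_{b_1}(u_{s_1})+2nb_1e^{-cn}\longrightarrow0 .
\]
Neither this bound nor the bounds on the excluded events depend on the schedule.
By \eqref{eq:H} the proof is complete. \qed

\subsubsection{Proof of Lemma \ref{lem:energy}}

Write $\Psi_s:=\Psi(u_s)$, $\kappa_s:=\kappa1_{\{s\ge s_1\}}$ and
$\Sigma:=\sum_x\hat v(x)^2$. Wells have at most $n^2$ states, so
$\Sigma\le n^2\sum_xv(x)$.

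\emph{Step 1: an almost monotone energy.} Define
\[
F(s):=e^{2h\beta(s)}\Big(\E_{\beta(s)}(u_s)+\kappa_s\sum_Du_s^2\Big).
\]
The backward equation reads $w_\beta\dot u=-w_\beta L_\beta u+\kappa_s1_Du$. Hence
the motion of $u$ contributes $2e^{2h\beta}\sum_xw_\beta(x)\dot u(x)^2$ to
$\dot F$. This is at least $2e^{h\beta}\sum_G\dot u^2$.

The coefficient of an edge in $F$ is $n^{-1}e^{\beta(2h-W)}$. It is non-decreasing
in $\beta$ if $W\le2h$. Otherwise its derivative in $\beta$ is at least $-2$,
because $W\le2n$. The coefficient $\kappa_se^{2h\beta(s)}$ is non-decreasing, and
its jump at $s_1$ is upward. Integrating and using \eqref{eq:cube}, we get
\begin{equation}\label{eq:F}
F(s)+2e^{h\beta(s)}\int_s^{s_2}\sum_G\dot u_r^2\,dr
\le F(s_2)+4n\beta_*\max_{s\le r\le s_2}\Psi_r .
\end{equation}
The function $u_{s_2}=\hat v$ is constant across every edge with $W<-h$, so
\begin{equation}\label{eq:Fend}
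F(s_2)\le2e^{3h\beta_*}\Sigma .
\end{equation}
Every edge inside $G$ has $W\le h$, so
\begin{equation}\label{eq:Flow}
\sum_{\{x,y\}\subseteq G}(u_s(x)-u_s(y))^2\le ne^{-h\beta(s)}F(s).
\end{equation}

\emph{Step 2: the high states.} Let $x\notin G$. Let $\Gamma$ be its component in
$G^c$, and let $\partial\Gamma\subseteq G$ be the outer boundary of $\Gamma$.
Start the chain from $x$ at time $s$, and let $\tau$ be the minimum of $s_2$ and
the hitting time of $G$. Each state of $G^c$ jumps into $G$ at rate at least
$1/2$, so $E^U(\tau-s)\le2$. There is no killing on $G^c$, so
$u_s(x)=E^Uu_\tau(X_\tau)$.

Put $Y:=p(X_\tau)\in\partial\Gamma$, with $p$ as in the proof of Lemma
\ref{lem:geo}. For any $m\in\mathbb R$,
\[
u_\tau(X_\tau)-m=[u_\tau(X_\tau)-u_\tau(Y)]+[u_\tau(Y)-u_s(Y)]+[u_s(Y)-m].
\]
The first bracket vanishes unless $\tau=s_2$. The square of the second is at most
$(\tau-s)\int_s^{s_2}\sum_{\partial\Gamma}\dot u_r^2\,dr$. Therefore
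\[
(u_s(x)-m)^2\le3\sum_{\Gamma\cup\partial\Gamma}\hat v^2
+6\int_s^{s_2}\sum_{\partial\Gamma}\dot u_r^2\,dr
+3\sum_{\partial\Gamma}(u_s-m)^2 .
\]
When we sum over $x\notin G$, each state appears at most $n^2$ times in each sum
on the right. Add the terms with $x\in G$ and choose $m$ as in Lemma
\ref{lem:geo}(3). This gives
\begin{equation}\label{eq:high}
\Psi_s\le n^C\Big(\Sigma+\int_s^{s_2}\sum_G\dot u_r^2\,dr
+\sum_{\{x,y\}\subseteq G}(u_s(x)-u_s(y))^2\Big).
\end{equation}

\emph{Step 3: closing the estimate.} Choose $s_0<s_1$ with $\beta(s_0)=n^{-1/2}$,
and let $\Psi^*:=\max_{s_0\le s\le s_2}\Psi_s$. On this interval
$h\beta(s)\ge n^{1/4}$. Combining \eqref{eq:F}, \eqref{eq:Flow} and
\eqref{eq:high},
\[
\Psi^*\le n^C\Sigma+n^Ce^{-n^{1/4}}\big(F(s_2)+4n\beta_*\Psi^*\big).
\]
For large $n$ the coefficient of $\Psi^*$ on the right is below $1/2$. With
\eqref{eq:Fend} this gives $\Psi^*\le e^{Ch}\Sigma$. Then \eqref{eq:F} gives
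$\kappa\sum_Du_{s_1}^2\le F(s_1)\le e^{Ch}\Sigma$.

It remains to treat $s\le s_0$. Here there is no killing, and $W\le2n$ gives
\[
\frac{d}{ds}\E_{\beta(s)}(u_s)\ge-2n\dot\beta(s)\,\E_{\beta(s)}(u_s).
\]
Thus $\E_{\beta(s)}(u_s)\le e^{2\sqrt n}\E_{\beta(s_0)}(u_{s_0})$. On this
interval all the weights $e^{-\beta W}$ lie between $e^{-2\sqrt n}$ and
$e^{2\sqrt n}$. So \eqref{eq:cube} yields $\Psi_s\le ne^{6\sqrt n}\Psi_{s_0}$.
\qed

\subsubsection{Proof of Lemma \ref{lem:cold}}

Fix $\eta>0$ with $\eta^2<\delta$. If $\theta>0$, call $x$ a \emph{trap} when
$U(x)\le-\eta n$. If $\theta=0$, require in addition that some neighbour of $x$
has energy at most $-\eta n$.

Put $\alpha:=\theta\eta/2$ if $\theta>0$, and $\alpha:=\eta$ if $\theta=0$. Set
\[
K:=K(\alpha/2),\qquad R:=2K,\qquad\zeta:=\frac{\alpha}{8K},\qquad K':=K(\zeta).
\]
Let $\Omega$ be the event that Lemma \ref{lem:geo} holds with the parameters
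$(\alpha/2,2)$ and $(\zeta,2R)$. On $\Omega$ every trap lies on an edge with
$W\le-\alpha n$. For $\theta=0$ this is the definition, and for $\theta>0$ any
edge from the trap to $G$ will do.

\emph{Step 1: a trap uses up the budget.} Work on $\Omega$ and let $x$ be a trap.
Let $\Gamma$ be the component of $x$ in the graph of edges with $W<-\alpha n/2$.
The lower endpoints of its edges form a $2$-connected subset of
$\{U<-\alpha n/2\}$. So there are at most $K$ of them, and
$\Gamma\subseteq B(x,R)$.

At most $K'$ states of this ball have $|U|>\zeta n$. Hence, with at most $KK'$
exceptions, an edge of $\Gamma$ with lower endpoint $z$ has height within
$\zeta n$ of $\theta U(z)$. The heights of the edges of $\Gamma$ are thus covered
by $KK'$ points and $K$ intervals of total length at most $\alpha n/4$.
Consequently they miss some interval
\[
(\ell,\ell+\xi n)\subseteq(-\alpha n,-\alpha n/2),\qquad
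\xi:=\frac{\alpha}{4(K+KK'+1)} .
\]
Let $\Gamma_0\subseteq\Gamma$ be the component of $x$ in the graph of edges with
$W\le\ell$. Every state of $\Gamma_0$ lies on an edge with $W\le\ell$, while every
edge leaving $\Gamma_0$ has $W\ge\ell+\xi n$. The rates out of a state are
proportional to $e^{-\beta W}$. So a jump made at inverse temperature $\beta$
leaves $\Gamma_0$ with probability at most $ne^{-\beta\xi n}$.

Choose $\beta_*>\beta_c$ with $\beta_*\xi\ge5$. A chain that reaches $x$ during
$[s,t]$ then leaves $B(x,R)$ within its next $16^n$ jumps with probability at most
\begin{equation}\label{eq:stay}
16^nne^{-5n}\le S^{-1}.
\end{equation}

\emph{Step 2: few states are seen before a trap.} We now work under $\mP$, without
conditioning on $\Omega$, and start the chain from a fixed state at time $s$.
Partition $\X$ into the pairs $\{y,y'\}$. At time $s$ and after each jump, reveal
the energies of all pairs that meet the ball of radius $1$ around the chain. There
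are $n$ such pairs. Stop at the time $\tau$ of the first visit to a trap, or at
$\tau=t$ if there is none. The motion so far depends only on revealed energies, so
each newly revealed pair is independent of the past. Let $M$ be the number of
pairs revealed.

Call a pair \emph{deep} if both of its energies are at most $-\eta n$. This has
probability $p_0=e^{-\eta^2n-o(n)}$, and both states of a deep pair are traps.
Suppose that the chain is at a state $z$ which is not a trap and has a neighbour
$y$ in a deep pair. Then its next jump, if there is one, leads to a trap with
probability at least $1/n$. Indeed, if $\theta=0$ then $U(z)>-\eta n$, so the rate
to $y$ takes the largest possible value $1/n$. If $\theta>0$, the lowest neighbour
of $z$ is a trap and has the largest rate.

The expected number of visits to such states $z$ up to time $\tau$ is therefore at
most $n$. Deep pairs are revealed only at these visits and on arrival at a trap.
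Hence the expected number of deep pairs revealed, which equals $p_0\mE M$, is at
most $n(n+1)$.

At time $\tau$, reveal also all pairs that meet $B(X_\tau,R)$. The probability
that some revealed state lies in $A$ is at most
\begin{equation}\label{eq:seen}
2S^{-1}\big(n(n+1)/p_0+(n+1)^R\big).
\end{equation}
Suppose that $X_t\in A$ and $N_t-N_s\le16^n$. Then either $X_t$ has been revealed,
or $X_\tau$ is a trap and the chain has left $B(X_\tau,R)$ within $16^n$ further
jumps. Adding \eqref{eq:seen} and \eqref{eq:stay} proves the lemma, since
$\eta^2<\delta$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{subsec:upper}

For later use we allow $a=\beta_c$ in this subsection. Choose new constants
$a<b_1<b_2<b$, and run \eqref{eq:log} until the time $t$ at which $\beta(t)=b_1$.
Then
\begin{equation}\label{eq:speed}
t\le e^{\sqrt n+b_1bn},\qquad
\dot\beta(s)=\frac{e^{-\sqrt n-\beta(s)bn}}{bn}.
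\end{equation}
Let $I:=\int_0^t\mu_{\beta(s)}(q_{\beta(s)})\,ds$. We claim that w.h.p., for every
$A'\subseteq\X$,
\begin{equation}\label{eq:claim}
P^U(X_t\in A',\ N_t\le n^3I)\ge\mu_{b_1}(A')-o(1).
\end{equation}

To prove this, put $J:=nI$ and
\[
u_s(x):=E^U\big[e^{-(\Theta_t-\Theta_s)/J}1_{A'}(X_t)\mid X_s=x\big].
\]
This function takes values in $[0,1]$ and solves the backward equation with
$k_s=q_{\beta(s)}/J$. Writing $\beta$ for $\beta(s)$, we have
\[
\frac{d}{ds}\mu_\beta(u_s^2)\ge\frac{2\E_\beta(u_s)}{Z_\beta}-2n\dot\beta,
\qquad\text{and so}\qquad
\int_0^t\frac{\E_\beta(u_s)}{Z_\beta}\,ds\le Cn .
\]
We discard the states outside $\{-b_2n\le U\le h\}$ and apply Lemma
\ref{lem:geo}(3) to the others. This gives the weak Poincar\'e inequality
\[
\Var_{\mu_\beta}(u_s)\le\mu_{b_1}(U<-b_2n)+\pi(G^c)
+n^Ce^{\beta(b_2n+h)}\,\frac{\E_\beta(u_s)}{Z_\beta}.
\]
Multiply by $\dot\beta$ and integrate. Since $b_2n+h\le bn$, formula
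\eqref{eq:speed} and Lemmas \ref{lem:static}(2) and \ref{lem:geo}(1) give
$\int_0^t\Var_{\mu_\beta}(u_s)\dot\beta\,ds\le e^{-c\sqrt n}$. By \eqref{eq:mean}
and the Cauchy--Schwarz inequality,
\[
\pi(u_0)\ge\mu_{b_1}(A')-\frac IJ-2n\big(b_1e^{-c\sqrt n}\big)^{1/2}
=\mu_{b_1}(A')-o(1).
\]
On the other hand $\pi(u_0)\le P^U(X_t\in A',\ \Theta_t\le nJ)+e^{-n}$. The second
inequality in \eqref{eq:comp} now gives \eqref{eq:claim}.

It remains to estimate $I$. If $\theta\le\frac12$, then
$W(x,y)\ge\frac12(U(x)+U(y))$. If $\theta\ge\frac12$, then $W(x,y)$ is the smaller
of $\theta U(x)+(1-\theta)U(y)$ and $\theta U(y)+(1-\theta)U(x)$. In both cases
$\mE e^{-\beta W}\le2e^{(\rho-1)\beta^2n/2}$. By \eqref{eq:speed},
\[
I=2be^{\sqrt n}\int_0^{b_1}\frac{e^{\beta bn}}{Z_\beta}
\sum_{\{x,y\}}e^{-\beta W(x,y)}\,d\beta .
\]
We bound $Z_\beta$ from below by Lemma \ref{lem:static}(1) and apply Markov's
inequality to the remaining integral. This shows that w.h.p.
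\[
\frac1n\log I\le\max_{0\le\beta\le b_1}
\Big\{\beta b+\frac{(\rho-1)\beta^2}{2}-\phi(\beta)\Big\}+o(1).
\]
As $b\downarrow a$, the maximum tends to
\[
\max_{0\le\beta\le a}\Big\{\beta a-\frac{(2-\rho)\beta^2}{2}\Big\}
=\frac{\rho a^2}{2}.
\]
For $b$ close enough to $a$ we thus have $t\le S^{2+\epsilon}$, and w.h.p.\
$n^3I\le S^{\rho+\epsilon}$. If $a<\beta_c$, then $\mu_{b_1}(A)\to1$ in
probability by Lemma \ref{lem:static}(2). Taking $A'=A$ in \eqref{eq:claim} proves
the theorem. \qed

\subsection{Proof of Corollary \ref{cor:ground}}

We may assume $\epsilon<1$. Choose $a<\beta_c$ so close to $\beta_c$ that
$S^{\rho-\epsilon/2}\ge2^{(\rho-\epsilon)n}$. W.h.p.\ the set $A$ is non-empty and
hence contains $U_{min}$. The first claim follows from Theorem \ref{thm:lower}(1).

For the second, use Subsection \ref{subsec:upper} with $a=\beta_c$, so that
$S=2^n$. Take $A'=U_{min}$ in \eqref{eq:claim} and apply Lemma
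\ref{lem:static}(3) with $b_1>\beta_c$. \qed

\section{Epilogue: what does the acceleration cost?}\label{sec:epi}

Algorithm 1 of \citet{Choi} simulates $X^{M_2}$ with $n$ evaluations of $U$ per
jump. The same procedure applies to $X^{M_1}$, where it is the rejection-free
method of \citet{BKL} and \citet{GS}. The usual acceptance--rejection simulation
of $X^{M_1}$ makes on average one evaluation per unit of time. Under optimal
cooling, and up to factors $e^{o(n)}$, the numbers of evaluations are therefore as
follows.
\begin{center}
\begin{tabular}{lcc}
 & level $-an$ & global minimum\\ \hline
$X^{M_1}$, acceptance--rejection & $S^2$ & $4^n$\\
$X^{M_2}$, jump by jump & $S^2$ & $4^n$\\
$X^{M_1}$, jump by jump & $S^{3/2}$ & $2^{3n/2}$
\end{tabular}
\end{center}
On this scale, $X^{M_2}$ turns the rejections of the classical chain into
excursions that must be simulated one at a time. That rejection-free methods can
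waste jumps inside small basins is well known, see \citet{Novotny}. Theorem
\ref{thm:lower} shows how much of this waste no schedule can avoid. There is no
conflict with Proposition 6.1 of \citet{Choi}, whose proof counts the rings of a
common uniformizing clock, including those at which the chain stays put.

As in \citet{Choi} and \citet{Catoni}, success here refers to the state occupied
at the horizon. An algorithm that stores the best state it has seen can reach $A$
on the REM with $S^{1+o(1)}$ blind trials. Our results compare annealing chains
with one another, and do not apply to such algorithms.

\section{Conclusion and future work}\label{sec:conc}

On the random energy model the smaller hill-climbing constant of $X^{M_2}$ leaves
the exponent of the optimal annealing time unchanged. The exponent of the optimal
number of jumps rises from $3/2$ to $2$, and all of this rise occurs between the
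square-root rule and $M_2$.

The energy estimate uses monotonicity of the temperature, and we do not know
whether reheating can lower the exponents. It is also open whether some balancing
function outside our family, possibly depending on $n$, achieves an exponent below
$3/2$. Finally, one may ask for the corresponding exponents on correlated
landscapes such as the generalized random energy model.

\end{document}
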